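# Capacity and Reliability of Ring-Linear Codes over Lee Channels for Every Modulus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear codes over $\mathbb Z/q\mathbb Z$ are usually compared with bounds derived for unstructured random codes. For composite $q$, zero divisors make it unclear whether these bounds can be reached. We prove that, for every $q$, random free linear codes under maximum likelihood decoding attain the reliability function of the memoryless Lee channel at all rates between the critical rate and capacity. Regular low-density parity-check (LDPC) codes with random unit labels approach the same exponent when their check degree is odd and large. For every $q$, both families achieve the capacity of the memoryless Lee channel, the constant Lee weight channel and the $q$-ary phase shift keying Gaussian channel, the LDPC codes in the limit of large degrees. This removes the prime power restriction from earlier capacity theorems. Finally, free codes attain the Gilbert–Varshamov bound in the Lee metric at all rates if and only if $q$ is a prime or a power of two.

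## I. Introduction

The Lee metric [2] measures errors over a cyclic alphabet by their magnitude. It originates in phase shift keying (PSK) and is now also studied for storage and cryptography. Bariffi, Bartz, Liva and Rosenthal [1] analyzed regular LDPC codes over $\mathbb Z/q\mathbb Z$ on the memoryless channel matched to this metric [3] and on its constant-weight counterpart. Their benchmarks are the Shannon limit, a sphere-packing bound and random coding union bounds. The union bounds use independent uniform codewords, so they do not say what a ring-linear code can achieve.

Over a field, linear codes meet such bounds by pairwise independence. Over $\mathbb Z/q\mathbb Z$, a word of additive order $m$ passes a random parity check with probability $1/m$ instead of $1/q$. Each divisor of $q$ therefore contributes its own family of competing codewords.

Group codes can indeed lose capacity [4]. Loeliger [5] conjectured that they lose nothing on signal sets matched to the group. Como and Fagnani [6] determined the capacity of abelian group codes on symmetric channels (see also [7]). They refuted the general conjecture, but proved it for $q$-PSK with $q$ a prime power. They also showed that the ensemble average misses the random coding exponent at low rates. Hitron and Erez [8] proved that capacity is achieved for unimodal additive noise, again for prime powers. For 8-PSK, Como [9] showed that the typical group code attains the Gilbert–Varshamov (GV) bound and the expurgated exponent. Over fields, LDPC codes of large degree approach the random coding exponent [10], [11].

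In this paper, we determine the cost of linearity for arbitrary $q$ in three respects.

1. **Reliability** (Theorem V.1). On the memoryless Lee channel, from the critical rate up to capacity, typical ring-linear codes have the best error exponent of any code, linear or not. To our knowledge, this is new already for $q=8$ and $q=9$. Some restriction on the rate is necessary (Remark V.3).
2. **Capacity** (Theorem III.3 and Corollary III.4). Ring-linear codes achieve the capacity of both Lee channels and of $q$-PSK. This settles the PSK case of Loeliger's conjecture for cyclic groups of every order. The main tool is an entropy inequality for unimodal distributions (Theorem III.2).
3. **Minimum distance** (Theorem IV.2). Free codes attain the Lee GV bound at all rates exactly when $q$ is a prime or a power of two.

The achievability results extend, with arbitrarily small loss, to the regular LDPC ensembles of [1] with sufficiently large odd check degree. All error probabilities refer to maximum likelihood (ML) decoding. We make no claim about iterative decoding.

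Section II introduces the channels and the code ensembles. Section III treats capacity, Section IV the minimum distance and Section V the error exponent. Section VI concludes the paper.

## II. Preliminaries

Logarithms are natural, $H$ denotes entropy and $D(\cdot\|\cdot)$ the Kullback–Leibler divergence. The rate of a code $\mathcal C$ of length $n$ is $n^{-1}\log_q|\mathcal C|$. Throughout, $q\ge2$ and $R\in(0,1)$ are fixed, and $r:=1-R$.

For a factorization $q=dm$, let $K_m$ be the subgroup of order $m$ of $\mathbb Z/q\mathbb Z$, consisting of the multiples of $d$. We put
$$\mu:=\frac{\log m}{\log q},\qquad \lambda:=\frac{\log d}{\log q}=1-\mu .$$
A word has *order* $m$ if its entries generate $K_m$.

### A. The Lee Metric and Lee Channels

The Lee weight of $a\in\{0,\dots,q-1\}$ is $|a|:=\min(a,q-a)$, and $\mathrm{wt}_L(\mathbf x):=\sum_i|x_i|$. The mean weight $\delta_q$ of a uniform symbol is $q/4$ for even $q$ and $(q^2-1)/(4q)$ for odd $q$.

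The *memoryless Lee channel* adds independent noise symbols with the Boltzmann distribution
$$Q_\beta(a):=e^{-\beta|a|}/Z_q(\beta).$$
The *constant Lee weight channel* adds a uniform word of prescribed Lee weight. For $\beta>0$, summing the geometric series gives
$$Z_q(\beta)=(1-\omega)\coth\frac\beta2,\qquad \omega=\begin{cases}e^{-\beta q/2},& q\text{ even},\\ e^{-\beta q/2}/\cosh(\beta/2),& q\text{ odd}.\end{cases}\tag{1}$$

We reserve $b>0$ for the solution of $H(Q_b)=r\log q$, and $\delta$ for the mean weight under $Q_b$. Thus $\delta$ is the relative GV distance at rate $R$, and
$$H:=H(Q_b)=\log Z_q(b)+b\delta,\qquad r\log m=\mu H.\tag{2}$$
We will also use the decreasing functions
$$\ell(t):=\log\coth\frac t2,\qquad \eta(t):=\ell(t)+\frac t{\sinh t},\qquad g(t):=\frac t{e^t-1}-\log(1-e^{-t}).$$

### B. Ring-Linear Code Ensembles

The *dense ensemble* is the kernel of a uniform $\lfloor rn\rfloor\times n$ matrix. With probability tending to one, this matrix has full rank modulo every prime dividing $q$, and the code is then free.

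The *regular LDPC ensemble* [1] has $n$ variable nodes of degree $d_v$ and $k=nd_v/d_c$ check nodes of degree $d_c$. The edges are matched by a uniform permutation and carry independent uniform unit labels. We take $d_v=\lfloor rd_c\rfloor$, so that the rate is at least $R$.

**Definition II.1.** A linear code $\mathcal C$ of rate at least $R$ is *$\varepsilon$-typical* if every type class $\mathcal T$ of words of order $m>1$ satisfies
$$|\mathcal C\cap\mathcal T|\le e^{\varepsilon n}m^{-rn}|\mathcal T|.$$
Here a type class is the set of all coordinate permutations of a word.

The next lemma is a first moment computation in the tradition of [12], [11], [13].

**Lemma II.2.** *Let $\varepsilon>0$. A code from the dense ensemble is $\varepsilon$-typical with probability tending to one as $n\to\infty$. The same holds for the LDPC ensemble for every odd $d_c\ge d_0(q,R,\varepsilon)$.*

*Proof.* In the dense ensemble, a word of order $m$ is a codeword with probability $m^{-\lfloor rn\rfloor}$. There are at most $(n+1)^q$ type classes, so Markov's inequality gives the claim.

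For the LDPC ensemble, fix a word $\mathbf x$. Let $X$ be a uniformly chosen entry of $\mathbf x$, let $V$ be a uniform unit, and put $\phi_t:=\mathbb E\,e^{2\pi itVX/q}$. These numbers are real. A sequence of $nd_v$ independent copies of $X$ has exactly the composition of the edge values with probability at least $(nd_v+1)^{-q}$. Fourier inversion at each check therefore gives
$$\mathbb P(\mathbf x\in\mathcal C)\le(nd_v+1)^q\Big(\frac1q\sum_{t=0}^{q-1}\phi_t^{d_c}\Big)^k.\tag{3}$$

Choose $\alpha\in(0,1/2]$ with $\alpha\log(eq/\alpha)\le r/8$. We first exclude nonzero codewords of Hamming weight $w=\theta n\le\alpha n$. There are at most $(eq/\theta)^w$ words of weight $w$.

Suppose $\theta\le d_c^{-2}$. No check receives exactly one edge from the support of a codeword, so these edges meet at most $j=\lfloor wd_v/2\rfloor$ checks. This event has probability at most
$$\binom kj(j/k)^{wd_v}\le(e\theta d_c/2)^{wd_v/2}.$$
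For large $d_c$, the expected number of codewords of weight $w$ is thus at most $(w/n)^w$. The sum over $1\le w\le n/d_c^2$ tends to zero.

Suppose $d_c^{-2}\le\theta\le\alpha$. The $\phi_t$ lie in $[1-2\theta,1]$ and have average $1-\theta$. By convexity,
$$\frac1q\sum_t\phi_t^{d_c}\le\frac{1+(1-2\theta)^{d_c}}2\le e^{-\min(\theta d_c,1)/2}.$$
For large $d_c$ we have $d_v/d_c\ge r/2$ and $\log(eqd_c^2)\le d_v/4$. By (3), the expected number of codewords of weight $w$ is at most $(nd_v+1)^qe^{-n\min(\theta d_v,\,r/2)/4}$, which is exponentially small.

Hence, with probability tending to one, every codeword $\mathbf x$ has the property that each multiple $t\mathbf x$ is zero or has Hamming weight above $\alpha n$. This property depends only on the type class.

Consider such a word of order $m$. Exactly $q/m$ values of $t$ give $t\mathbf x=\mathbf 0$. For a symbol $a$ of order $j>1$, the mean $\mathbb E\,e^{2\pi iVa/q}$ is the Möbius function of $j$ divided by $\varphi(j)$, so it is at most $1/2$. All other $t$ therefore have $\phi_t\le1-\alpha/2$. Since $d_c$ is odd, the average in (3) is at most $1/m+(1-\alpha/2)^{d_c}$. For large $d_c$ and $n$, this gives $\mathbb P(\mathbf x\in\mathcal C)\le e^{\varepsilon n/2}m^{-rn}$. Markov's inequality finishes the proof. ∎

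## III. Capacity of Ring-Linear Codes

### A. An Entropy Inequality for Unimodal Distributions

A distribution $P$ on $\mathbb Z/q\mathbb Z$ is *unimodal* if the symbols can be listed as $a_1,\dots,a_q$ so that $P(a_1)\ge\dots\ge P(a_q)$ and every initial segment is an arc of cyclically consecutive symbols. Every $Q_\beta$, $\beta\in\mathbb R$, is unimodal.

We need a known inequality between means; see [14, Theorem 1] and the references there. We include a short proof.

**Lemma III.1.** *Let $q=dm$ with $d,m\ge2$, and let $p=1/\lambda$. If $x_1,\dots,x_d>0$ have sum $1$ and geometric mean $G$, then*
$$\sum_ix_i^p+(q-d)G^p\le1 .$$

*Proof.* For $d=m=2$ this is an identity. Otherwise put $s=p-1$. Then $d^s=m$, and $s(d-1)>1$ because $m^{d-1}>d$. The arithmetic-geometric mean inequality gives
$$1-\sum_ix_i^p=\sum_ix_i^p(x_i^{-s}-1)\ge dG^pe^{J/d},\qquad J:=\sum_i\log(x_i^{-s}-1).$$
It suffices to show that $J$ is minimal at the uniform vector, where $e^{J/d}=m-1$.

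The function $J$ tends to infinity at the boundary of the simplex. This is clear away from the vertices. If $\max_ix_i=1-\epsilon$, then $J\ge\log(s\epsilon)+(d-1)\log(\epsilon^{-s}-1)$, which tends to infinity as $\epsilon\to0$.

At an interior minimizer, the concave function $w(t)=t-t^{1+s}$ takes the same value at all $x_i$. Suppose that $X:=\max_ix_i>1/d$, and put $t=(1-X)/(d-1)$. Then $\min_i x_i\le t<1/d<X$, so $w(t)\ge w(X)$.

On the other hand, $f(t):=w(1-(d-1)t)-w(t)$ vanishes at $0$ and $1/d$, and $f'(0)=s(d-1)-1>0$. Its second derivative is
$$f''(t)=s(1+s)\big[t^{s-1}-(d-1)^2(1-(d-1)t)^{s-1}\big].$$
On $(0,1/d)$ this is nonpositive if $s\ge1$. If $s<1$, it changes sign at most once, from positive to negative. In both cases $f>0$ on $(0,1/d)$, a contradiction. ∎

**Theorem III.2.** *Let $X$ have a unimodal distribution on $\mathbb Z/q\mathbb Z$, and let $d>1$ divide $q$. Then*
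$$\frac{H(X\bmod d)}{\log d}\ge\frac{H(X)}{\log q}.$$
*Equivalently, $H(X\mid X\bmod d)\le\mu H(X)$.*

*Proof.* We may assume $d<q$ and, by continuity, that the law $P$ of $X$ is positive. Let $U=X\bmod d$, and let $G$ be the geometric mean of the $d$ values of $P_U$. The values $\xi(j):=\log(P_U(j)/G)$ sum to zero. Append $q-d$ zeros to them and sort the resulting list as $\zeta_1\ge\dots\ge\zeta_q$.

An arc of length $jd$ contains $j$ symbols from each residue class modulo $d$. Hence each block $a_{jd+1},\dots,a_{jd+d}$ contains one symbol from each class. For $L<q$, the sum $\sum_{i\le L}\xi(a_i\bmod d)$ therefore equals a sum of $\xi$ over $L\bmod d$ distinct classes. Padding with at most $q-d$ zeros makes this a sum of $L$ entries of the list. Thus
$$\sum_{i\le L}\xi(a_i\bmod d)\le\sum_{i\le L}\zeta_i .$$
Both sides vanish for $L=q$. Since $P(a_i)$ is nonincreasing, summation by parts yields
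$$-H(U)-\log G=\mathbb E\,\xi(U)\le\sum_iP(a_i)\zeta_i .$$
With $p=1/\lambda$, Gibbs' inequality and Lemma III.1 give
$$H(X)+p\sum_iP(a_i)\zeta_i\le\log\sum_ie^{p\zeta_i}=\log\Big(G^{-p}\sum_jP_U(j)^p+q-d\Big)\le-p\log G .$$
Combining the last two displays gives $H(X)\le pH(U)$. ∎

### B. The Coding Theorem

Call a memoryless channel with input alphabet $\mathbb Z/q\mathbb Z$ *unimodal* if, for a uniform input $X$, the posterior of $X$ given the output $Y$ is almost surely unimodal. Theorem III.2 shows that the subgroup constraints of [6] are inactive on such channels.

**Theorem III.3.** *Consider a unimodal channel with $R\log q<I(X;Y)$ for uniform $X$. There are $\varepsilon,c>0$ such that, for large $n$ and every $\varepsilon$-typical code, the ML block error probability averaged over the cosets of the code is at most $e^{-cn}$.*

*Proof.* For $q=dm$ with $m>1$, let $U=X\bmod d$. Applying Theorem III.2 to the posteriors (the case $d=1$ is trivial) gives
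$$h_m:=H(X\mid U,Y)\le\mu H(X\mid Y)<r\log m .$$
Choose $\varepsilon$ with $h_m+3\varepsilon<r\log m$ for all $m$.

Averaging over cosets makes the transmitted word $\mathbf X$ uniform. As in [15], we permute the coordinates of the code at random. This preserves the error probability, and each word of order $m$ becomes a codeword with probability at most $e^{\varepsilon n}m^{-rn}$.

Since $\mathbb E\,P(X\mid U,Y)^{-1}\le q$, the Chernoff bound shows that $P(\mathbf X\mid\mathbf U,\mathbf Y)\ge e^{-n(h_m+\varepsilon)}$ except with exponentially small probability. When this inequality holds, at most $e^{n(h_m+\varepsilon)}$ words $\mathbf c\in K_m^n$ make $\mathbf X+\mathbf c$ at least as likely as $\mathbf X$. One of them is a codeword of order $m$ with probability at most $e^{-\varepsilon n}$. Summing over $m$ proves the claim. ∎

**Corollary III.4.** *For every $q$ and every rate below capacity, the block error probability vanishes exponentially for typical codes of the dense ensemble, and of the LDPC ensemble with large odd $d_c$, on each of the following channels:*

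1. *the memoryless Lee channel;*
2. *the additive white Gaussian noise channel with $q$-PSK input;*
3. *the constant Lee weight channel with weight $t_n$, where $t_n/n$ converges to a point of $(0,\lfloor q/2\rfloor)$.*

*Proof.* The Lee posteriors are translates of $Q_\beta$. The PSK posteriors are proportional to $\exp(\kappa\cos(\theta-2\pi a/q))$, with $\kappa\ge0$ and $\theta$ depending on the output. Both are unimodal. By symmetry, the uniform input is optimal and all cosets have the same error probability. Lemma II.2 and Theorem III.3 apply.

For the third channel, choose $\beta$ so that $Q_\beta$ has mean weight $\lim t_n/n$. By the method of types, the sphere $S$ of radius $t_n$ has $e^{nH(Q_\beta)+o(n)}$ elements and $Q_\beta^n(S)=e^{-o(n)}$. Conditioned on $S$, the memoryless noise is uniform. The exponential bound therefore transfers whenever $R\log q<\log q-H(Q_\beta)$. No larger rate is achievable, since any decoder succeeds with probability at most $q^n/(|\mathcal C||S|)$. ∎

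## IV. Minimum Lee Distance

The following comparison of partition functions controls the subgroups of even order. It is used again in Section V.

**Lemma IV.1.** *If $q=dm$ with $m$ even, then $Z_m(\mu db)\le Z_q(b)^\mu$.*

*Proof.* Extend the even case of (1) to real moduli $M\ge2$. Put $\sigma=\log M$ and $\beta=\tau\sigma e^{-\sigma}$, where $\tau=bq/\log q$. Then $\beta=\mu db$ at $M=m$ and $\beta=b$ at $M=q$. We must show that $\Phi:=\sigma^{-1}\log Z_M(\beta)$ is no larger at $M=m$ than at $M=q$.

The values of $\Phi$ at $M=2$ and $M=4$ agree, because $\beta$ is the same there and $Z_4=Z_2^2$. It remains to show that $\Phi$ is nondecreasing for $M\ge4$. Differentiation gives
$$\sigma^2\frac{d\Phi}{d\sigma}=\Psi(\sigma,\beta):=\frac{\sigma\beta}{\sinh\beta}-\eta(\beta)+g(\beta M/2).$$
For fixed $\beta$ and $M\ge4$,
$$\frac{\partial\Psi}{\partial\sigma}=\frac\beta{\sinh\beta}-\Big(\frac{\beta M/4}{\sinh(\beta M/4)}\Big)^2\ge0 .$$
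So it suffices to prove $\Psi(\log4,\beta)\ge0$ for all $\beta>0$.

With $t=\tanh(\beta/2)$, the quantity $\eta(\beta)-g(2\beta)$ is twice the binary entropy of $(1-t)/2$. Expanding in $t$ yields
$$\tfrac12\Psi(\log4,\beta)=\sum_{j\ge1}c_jt^{2j},\qquad c_j=\frac1{2j-1}\Big(\frac1{2j}-\frac{2\log2}{2j+1}\Big).$$
Here $c_1>0$, $c_j<0$ for $j\ge2$, and $\sum_jc_j=0$. The series is therefore at least $t^2\sum_jc_j=0$. ∎

**Theorem IV.2.**

1. *Let $q$ be a prime or a power of two. For every $R$ and $\varepsilon>0$ there is $\varepsilon'>0$ such that every $\varepsilon'$-typical code has minimum Lee distance above $(\delta-\varepsilon)n$.*
2. *For every other $q$ and all sufficiently small $R>0$, free codes of rate at least $R$ stay asymptotically bounded away from the GV distance. For odd composite $q$, this holds for all linear codes.*

*Proof.* In the first case, each divisor $m>1$ is even or equals $q$. The weights in $K_m$ are $d$ times those in $\mathbb Z/m\mathbb Z$. By Lemma IV.1 and (2), the number of words in $K_m^n$ of weight at most $(\delta-\varepsilon)n$ is at most
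$$e^{\mu b(\delta-\varepsilon)n}Z_m(\mu db)^n\le m^{rn}e^{-\mu b\varepsilon n}.$$
If $\varepsilon'<\mu b\varepsilon$ for all $m$, Definition II.1 shows that none of these words is a codeword of order $m$.

In the second case, $q$ has an odd prime divisor $p<q$. A free code of positive rate has a subcode $\mathcal C\cap K_p^n$ of size tending to infinity. For odd composite $q$, every linear code of positive rate has such a subcode for some prime $p\mid q$. Each coordinate of the subcode is zero or uniform on $K_p$. Averaging over the subcode bounds the minimum distance by
$$(1+o(1))\,n\,\frac q4\,(1-p^{-2}).$$
Now $\frac q4(1-p^{-2})<\delta_q$, whereas $\delta\to\delta_q$ as $R\to0$. ∎

The second part is Plotkin's argument on a torsion subcode, as used in [16]. A GV statement for random codes over all finite chain rings is given in the arXiv version of [17]. Theorem IV.2 confirms it in the Lee metric over $\mathbb Z/2^s\mathbb Z$. It also shows that the statement needs a restriction over $\mathbb Z/p^s\mathbb Z$ for odd $p$ and $s\ge2$.

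## V. Error Probability Bounds for the Memoryless Lee Channel

### A. The Reliability Function

Consider the channel with noise $Q_\beta$, $\beta>0$. The rate $R$ is below capacity exactly when $\beta>b$. It is at least the critical rate exactly when $\beta\le2b$. By the sphere-packing bound [18, Section 5.8], for $\beta>b$ every code of rate at least $R$ has block error probability
$$P_B(\mathcal C)\ge e^{-nD(Q_b\|Q_\beta)-o(n)}.\tag{4}$$

**Theorem V.1.** *Let $q\ge2$, $R\in(0,1)$ and $\varepsilon>0$. Draw $\mathcal C$ from the dense ensemble, or from the regular LDPC ensemble with sufficiently large odd $d_c$. With probability tending to one, ML decoding satisfies*
$$P_B(\mathcal C)\le e^{-n\left(D(Q_b\|Q_\beta)-\varepsilon\right)}\qquad\text{simultaneously for all }\beta\in(b,2b].$$
*In particular, free linear codes attain the reliability function from the critical rate up to capacity.*

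The proof reduces to the case $\beta=2b$. Define the Bhattacharyya coefficients and the target exponent of that channel by
$$B(a):=\sum_e\sqrt{Q_{2b}(e)Q_{2b}(e+a)}=\frac{\sum_eQ_b(e)Q_b(e+a)}{\sum_eQ_b(e)^2},$$
$$\Delta:=D(Q_b\|Q_{2b})=b\delta-\log\frac{Z_q(b)}{Z_q(2b)}=H+\log\sum_eQ_b(e)^2 .$$
The key fact is that the expurgated exponent of every subgroup is at least $\Delta$.

**Lemma V.2.** *For every divisor $m>1$ of $q$ and every $b>0$, there is $\rho\ge1$ such that*
$$F(\rho):=\rho\Big[\mu H-\log\sum_{a\in K_m}B(a)^{1/\rho}\Big]\ge\Delta .$$

*Proof of Theorem V.1.* By Lemma II.2 we may assume that $\mathcal C$ is $\varepsilon'$-typical, with $\varepsilon'$ small. Let $\mathcal E$ be the set of $\mathbf e$ such that $\mathrm{wt}_L(\mathbf e+\mathbf c)\le\mathrm{wt}_L(\mathbf e)$ for some nonzero codeword $\mathbf c$. This set does not depend on $\beta$, and $P_B(\mathcal C)\le Q_\beta^n(\mathcal E)$.

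The Bhattacharyya bound gives $Q_{2b}^n(\mathcal E)\le\sum_{\mathbf c\ne\mathbf 0}\prod_iB(c_i)$. With $\rho$ from Lemma V.2, the codewords of order $m$ contribute at most
$$\Big(\sum_{\mathbf c\text{ of order }m}\ \prod_iB(c_i)^{1/\rho}\Big)^\rho\le\Big(e^{\varepsilon'}m^{-r}\sum_{a\in K_m}B(a)^{1/\rho}\Big)^{\rho n}=e^{-n(F(\rho)-\rho\varepsilon')}.$$
Hence $Q_{2b}^n(\mathcal E)\le e^{-n(\Delta-\varepsilon/2)}$ for small $\varepsilon'$ and large $n$.

Now let $\beta\in(b,2b]$ and $E=D(Q_b\|Q_\beta)$. If $\mathrm{wt}_L(\mathbf e)>\delta n$, then $Q_\beta^n(\mathbf e)\le e^{-nE}Q_b^n(\mathbf e)$. Otherwise $Q_\beta^n(\mathbf e)\le e^{n(\Delta-E)}Q_{2b}^n(\mathbf e)$. Consequently
$$Q_\beta^n(\mathcal E)\le e^{-nE}+e^{-n(E-\varepsilon/2)}.$$
Together with (4), this proves the theorem. ∎

### B. Bounds on the Subgroup Exponents

*Proof of Lemma V.2.* We write
$$x=bd,\qquad y=e^{-x},\qquad s=1/\cosh b,\qquad T=d\tanh b .$$
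Let $U$ be the reduction modulo $d$ of a symbol with law $Q_b$. Since $\sum_{a\in K_m}B(a)=\sum_jP_U(j)^2/\sum_eQ_b(e)^2$, we have
$$F(1)-\Delta=\lambda(\log q-H)-\log\Big(d\sum_jP_U(j)^2\Big).\tag{5}$$
For $d=1$ this vanishes. For $d=m=2$, we have $B(2)=s^2$ and $\sum_eQ_b(e)^2=(1+s)^{-2}$, so $F(2)=\Delta$.

Assume from now on that $d,m\ge2$ and $q\ge6$. Put $x_0=3$ if $m=2$, and $x_0=3.2$ if $m\ge3$. We distinguish four cases. We use the inequalities of Kantorovich and of Lazarević [19], the latter being $(\sinh t/t)^3\ge\cosh t$.

**Case 1: $x\le x_0$.** We show that (5) is nonnegative.

A residue class at distance $a\le d/2$ from the multiples of $d$ has as Lee weights the first $m$ terms of $a,\ d-a,\ d+a,\ 2d-a,\dots$. Its probability is therefore proportional to $e^t+\kappa e^{-t}$, where
$$t=b(d/2-a)\in[0,x/2],\qquad \kappa=\frac{1-y^{\lfloor m/2\rfloor}}{1-y^{\lceil m/2\rceil}}\in\Big[\frac1{1+y},1\Big].$$
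Hence $\max P_U/\min P_U\le e^{L(x)}$, with
$$L(x)=\log\cosh\frac x2\quad(m=2),\qquad L(x)=\frac x2+\log\frac{1+2y}{2+y}\quad(m\ge3).$$
Both functions are convex and vanish at $0$. Kantorovich's inequality gives $d\sum_jP_U(j)^2\le\cosh^2(L/2)\le e^{L^2/4}$. Evaluating $L(x_0)$, we obtain
$$\log\Big(d\sum_jP_U(j)^2\Big)\le\frac{x^2}{x_0^2}\cdot\begin{cases}0.183,&m=2,\\0.233,&m\ge3.\end{cases}\tag{6}$$

To bound $\log q-H$ from below, let $\psi(t):=t\coth t-1-\log(\sinh t/t)$. Then $t\psi'(t)=1-(t/\sinh t)^2$. By Lazarević's inequality $\psi'(t)/t$ decreases, so $\psi(t)/t^2$ decreases from $1/6$. We need the values
$$\psi(3/2)>0.306,\qquad\psi(32/15)>0.525,\qquad\psi(12/5)>0.616 .$$

A geometric law with ratio $e^{-b}$ on $j$ points has divergence $\psi(jb/2)-\psi(b/2)$ from the uniform law. Split the alphabet into $\{0,\dots,\lceil q/2\rceil-1\}$ and $\{-1,\dots,-\lfloor q/2\rfloor\}$, and apply the chain rule. For even $q$ this gives
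$$\log q-H=\psi(mx/4)+\psi(b)-2\psi(b/2)\ge\psi(mx/4),$$
because $b\le1.6$ implies $\psi(b)\ge b^2/12\ge2\psi(b/2)$. For odd $q$ we have $d\ge3$ and $q\ge9$, and obtain
$$\log q-H\ge\psi\big(b(q-1)/4\big)-\psi(b/2)\ge\psi(2mx/9)-x^2/216 .$$
Divided by $x^2$, both lower bounds decrease in $x$. It therefore suffices to compare them with (6) at $x=x_0$.

For $m=2$ we have $d\ge3$, and $\frac{\log3}{\log6}\psi(3/2)>0.187$.

For $m\ge3$ the relevant lower bounds on $\lambda(\log q-H)$ are
$$\frac{\log2}{\log(2m)}\,\psi(4m/5)\quad(q\text{ even}),\qquad\frac{\log3}{\log(3m)}\big(\psi(32m/45)-0.048\big)\quad(q\text{ odd}).$$
At $m=3$ both exceed $0.238$. Since $t\psi'(t)\ge1/2$ for $t\ge2$, passing from $3$ to $m$ adds at least $\frac12\log(m/3)$ to $\psi$, and exactly $\log(m/3)$ to the denominator. As $\frac12\log2>0.238$, both expressions remain above $0.238$. This settles Case 1.

**Case 2: $m=2$ and $x\ge3$.** Here $d\ge3$ and $\mu<0.4$. Since $|e|+|e+d|=d$ for all $e$, equation (1) gives $B(d)=T/\sinh x$. Put $v=-\log B(d)$.

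The convex function $\log(\sinh x/x)$ vanishes at $0$ and exceeds $1.2$ at $3$. As $T\le x$, it follows that $v\ge0.4x$. Thus $\rho:=v/(\mu x)\ge1$, and Lemma IV.1 yields
$$F(\rho)=\rho\big[\mu H-\log Z_2(\mu db)\big]\ge\rho\mu b\delta=\frac vx\,b\delta .$$
By (1), $Z_q(b)/Z_q(2b)=(1+s)/(1+y)$. It remains to show that
$$(x-v)\,\delta/d\le\log(1+s)-\log(1+y).\tag{7}$$
We have
$$x-v=\log(2T)-\log(1-y^2),\qquad \frac\delta d=\frac sT-\frac y{1-y}\in[0,1].$$
Moreover $T\ge3\tanh1>2$, so $\log(2T)/T\le\log2$. The left side of (7) is therefore at most
$$s\log2-y\log4+\frac{y^2}{1-y^2}\le\log(1+s)-y,$$
where we used $s\le1$ and $y\le e^{-3}$. This proves (7).

**Estimates for $m\ge3$ and $x\ge3.2$.** Put $u=bq/2$, so that $u\ge\max(4.8,3b)$. For $\omega$ as in (1), evaluated at $b$, let $\tilde\omega=-b\,d\omega/db$. For both parities of $q$ we have $u\omega\le\tilde\omega\le ue^{-u}$. In the odd case this uses $t\tanh t\le u(\cosh t-1)$. Since $b\delta=b/\sinh b-\tilde\omega/(1-\omega)$, we obtain
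$$H\ge\eta(b)-g(u),\qquad\Delta\le\frac b{\sinh b}-\log(1+s).\tag{8}$$

Over the integers, $\sum_{i\in\mathbb Z}e^{-b(|i|+|i+j|)}=e^{-b|j|}(|j|+\coth b)$. Lift each symbol to an integer of least absolute value, and note that $Z_q(2b)\ge(1-y^3)\coth b$. For nonzero $a\in K_m$ this gives
$$B(a)\le\sum_{j:\ jd\equiv a\ (\mathrm{mod}\ q)}\frac{y^{|j|}(1+|j|T)}{1-y^3}\le\sum_{j:\ jd\equiv a\ (\mathrm{mod}\ q)}e^{-v|j|}$$
for every $v$ with $0<v\le x-\log\frac{1+T}{1-y^3}$. Two admissible choices are
$$v_1=x-\log(1+x)-10^{-4},\qquad v_2=x-\log(1+d).$$
For $v_2$, note that $d-T\ge de^{-2b}\ge(1+d)y^3$.

Let $N:=\log_3(3d)$, so that $\mu\ge1/N$. Subadditivity of $t\mapsto t^{1/\rho}$ now gives
$$F(\rho)\ge\rho\big[H/N-\ell(v/\rho)\big]\qquad(\rho\ge1).\tag{9}$$
We will use that $e^t\ell(t)$ is decreasing, as its expansion in $e^{-t}$ shows, and that $g(4.8)<0.0481$.

**Case 3: $m\ge3$, $x\ge3.2$ and $b\le16/15$.** In this range $(\sinh b/b)^2\le1+b^2/2\le\cosh b$. As $\eta'(b)=-b\cosh b/\sinh^2b$, the function $\eta(b)+\log b$ is nonincreasing. Since $\eta(16/15)>1.55$, inequality (8) gives
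$$H\ge1.5+w,\qquad w:=\log\frac{16}{15b}\ge0 .$$
Take $\rho=\log(45x/16)/\log9\ge1$. Then $\log(3d)=\rho\log9+w$, so $H/N\ge0.75/\rho$. By (9),
$$F(\rho)\ge0.75-\rho\,\ell(v_1/\rho).$$
The subtracted term decreases in $x$. Indeed, $\ell'/\ell\le-1$, while
$$(v_1/\rho)'\ge\frac{0.76-0.5}{\rho}\ge\frac1{2x\rho}\ge\frac{\rho'}\rho .$$
At $x=3.2$ this term is less than $0.35$. Hence $F(\rho)>0.4$.

On the other hand, (8) and Lazarević's inequality give $\Delta\le s^{1/3}-\log(1+s)$. Here $s\in[0.6,1]$, where this expression is decreasing. Therefore $\Delta<0.38$.

**Case 4: $m\ge3$, $x\ge3.2$ and $b\ge16/15$.** Note that $b\ge1.6$ if $d=2$. We have $g(u)\le0.072\,b/\sinh b$. For $b\le1.6$, this follows from the value of $g(4.8)$. For $b\ge1.6$, it follows because $g(3b)e^b$ and $e^{-b}\sinh b/b$ are both decreasing.

Put $\gamma=b+\log N$ and $\rho=v_2/\gamma$. Then $\ell(\gamma)\le\ell(b)/N$. Provided that $\rho\ge1$, (8) and (9) give
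$$F(\rho)\ge\frac{0.928\,v_2}{N\gamma}\cdot\frac b{\sinh b}.$$
The function $\sinh b\,\log(1+s)=\tanh b\cdot\log(1+s)/s$ increases in $b$. By (8), we thus have $\Delta\le(b-c)/\sinh b$, with $c=0.77$ for $d=2$ and $c=0.61$ for $d\ge3$. It remains to verify
$$v_2\ge\gamma\qquad\text{and}\qquad0.928\,b\,v_2/N-(b-c)\gamma\ge0.\tag{10}$$

For $d=2$, we have $v_2-\gamma>b-1.59>0$. The second expression in (10) is at least $0.13b^2-0.35b+0.37$.

For $d=3$, we have $v_2-\gamma>2b-2.08>0$. The second expression is at least $0.39b^2-0.73b+0.42$.

Both quadratics have negative discriminant, so (10) holds for $d=2,3$.

Finally, for fixed $b$ the ratio $v_2/(N\gamma)$ increases in $d\ge3$. Indeed, $v_2/d$ increases. Also, since $d=3^{N-1}$, the derivative of $\log\frac d{N\gamma}$ with respect to $N$ is $\log3-\frac1N-\frac1{N\gamma}>0$. Both conditions in (10) therefore extend from $d=3$ to all larger $d$. ∎

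**Remark V.3.** At low rates, linear codes can miss the random coding exponent. Let $q=9$ and let $B$ be the Bhattacharyya coefficient of the channel $Q_\beta$. As in Theorem IV.2, every linear code of positive rate contains a nonzero word of $K_3^n$ with Hamming weight at most $(2/3+o(1))n$. The corresponding binary test is symmetric, so Cramér's theorem bounds the error exponent of the code by $-\frac23\log B(3)$.

As $\beta\to0$, we have $B(a)=1-\frac{\beta^2}{72}\sum_e(|e+a|-|e|)^2+O(\beta^3)$. Hence
$$-\tfrac23\log B(3)=\tfrac{69}{162}\beta^2+O(\beta^3),\qquad-\log\Big(\tfrac19\sum_aB(a)\Big)=\tfrac{70}{162}\beta^2+O(\beta^3).$$
The second quantity is the random coding exponent at rate zero. For small $\beta$ and small $R$, no sequence of linear codes over $\mathbb Z/9\mathbb Z$ attains the random coding exponent.

## VI. Conclusions

For every modulus, linearity costs no capacity on either Lee channel or on the PSK Gaussian channel. On the memoryless Lee channel it also costs nothing in the error exponent above the critical rate. Regular LDPC codes with unit labels and large odd check degree approach these limits under ML decoding. Zero divisors do cause losses at low rates, and for the minimum distance of free codes we identified exactly the moduli concerned.

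Two questions remain open here. One is whether the analogue of Theorem V.1 holds for $q$-PSK for every $q$. The other is the best exponent of ring-linear codes below the critical rate.

## References

[1] J. Bariffi, H. Bartz, G. Liva, and J. Rosenthal, "Error-correction performance of regular ring-linear LDPC codes over Lee channels," arXiv:2312.14674.

[2] C. Y. Lee, "Some properties of nonbinary error-correcting codes," *IRE Trans. Inf. Theory*, vol. 4, 1958.

[3] J. C.-Y. Chiang and J. K. Wolf, "On channels and codes for the Lee metric," *Inf. Control*, vol. 19, 1971.

[4] R. Ahlswede, "Group codes do not achieve Shannon's channel capacity for general discrete channels," *Ann. Math. Statist.*, vol. 42, pp. 224–240, 1971.

[5] H.-A. Loeliger, "Signal sets matched to groups," *IEEE Trans. Inf. Theory*, vol. 37, 1991.

[6] G. Como and F. Fagnani, "The capacity of finite Abelian group codes over symmetric memoryless channels," *IEEE Trans. Inf. Theory*, vol. 55, pp. 2037–2054, 2009.

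[7] A. G. Sahebi and S. S. Pradhan, "Abelian group codes for source coding and channel coding," arXiv:1305.1598.

[8] A. Hitron and U. Erez, "Optimality of linear codes over PAM for the modulo-additive Gaussian channel," in *Proc. IEEE ISIT*, 2012, pp. 1742–1746.

[9] G. Como, "Group codes outperform binary-coset codes on nonbinary symmetric memoryless channels," *IEEE Trans. Inf. Theory*, vol. 56, pp. 4321–4334, 2010.

[10] U. Erez and G. Miller, "The ML decoding performance of LDPC ensembles over $\mathbb Z_q$," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[11] A. Bennatan and D. Burshtein, "On the application of LDPC codes to arbitrary discrete-memoryless channels," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[12] R. G. Gallager, *Low-Density Parity-Check Codes*. MIT Press, 1963.

[13] G. Como and F. Fagnani, "Average spectra and minimum distances of low-density parity-check codes over Abelian groups," *SIAM J. Discrete Math.*, vol. 23, 2008.

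[14] Y. N. Aliyev, "The extremal values of the ratio of differences of power mean, arithmetic mean, and geometric mean," arXiv:2405.11947.

[15] N. Shulman and M. Feder, "Random coding techniques for nonrandom codes," *IEEE Trans. Inf. Theory*, vol. 45, 1999.

[16] E. Byrne and V. Weger, "Bounds in the Lee metric and optimal codes," *Finite Fields Appl.*, vol. 87, 2023.

[17] E. Byrne, A.-L. Horlemann, K. Khathuria, and V. Weger, "Density of free modules over finite chain rings," arXiv:2106.09403.

[18] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

[19] D. S. Mitrinović, *Analytic Inequalities*. Springer, 1970.
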